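\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\noi}{\noindent}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\p}{\partial}
\renewcommand{\epsilon}{\varepsilon}

\title{\LARGE \bf A short proof and a repair of a time optimality test\\
for systems with control on the disk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimum time is considered for control-affine systems in dimension four with
control on the disk, along a normal extremal with one nondegenerate switching.
The sufficiency theorem of Caillau and Orieux, as stated, follows in a few
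lines from homogeneity, because the determinant in its hypothesis vanishes
identically. The test is then repaired by changing one Jacobi field. Under the
same rank and transversality assumptions, $\C^0$-local optimality holds if the
new determinant keeps a strict sign across the switching and up to the final
time included. The proof combines the Gauss lemma, an inverse function theorem
and one scalar differential inequality. An example shows that the repaired
test can be met, and that its sign condition cannot be dropped.
\end{abstract}

\section{INTRODUCTION}
\noi This note concerns the local optimality of minimum time extremals whose
control, valued in a disk, has a jump. For smooth extremals, optimality before
the first conjugate time is proved with a field of extremals \cite{AS}. The
method extends to switchings of codimension one, provided the field crosses
the switching surface without folding \cite{ASZ,NS,CCC}; a general treatment
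was recently given by Agrachev and Motta \cite{AM}. On the disk the switching
locus has codimension two and the extremal flow need not be Lipschitz
\cite{ABball,CFOR}, so these results do not apply. Agrachev and Biolo
\cite{ABopt} obtained optimality near such a switching, in several cases, from
fields made of switching extremals only. Caillau and Orieux
\cite[Theorem~3]{CO} stated a determinant test along the whole extremal. Their
argument perturbs the initial fibre into another Lagrangian submanifold by
means of a monotonicity result of \cite{CCC}, shows that the
Poincar\'e--Cartan form is exact on the resulting field, and treats $\C^1$
competitors before general ones.

We first prove that theorem exactly as stated (Theorem~\ref{th:CO}). The proof
is very short, but only because the hypothesis is never satisfied: one
parameter of the exponential map merely rescales the covector. We therefore
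also prove a version with content (Theorem~\ref{th:main}), for a normal
extremal with one switching and under the standing assumptions of \cite{CO}.
In it the idle parameter is replaced, and the determinant must keep a strict
sign, at the switching and final times too.

The proof of this version is also short. As in \cite{ABopt,CO}, it uses a
field of switching extremals. The calibration and the no-fold condition are
classical \cite{AS,NS}, and Clarke's theorem is used as in \cite{ASZ,AM}. The
main simplification is that the field is never perturbed: it stays singular at
the initial time, where a scalar inequality takes over. Neither symplecticity
of the broken flow, nor Stokes' formula, nor approximation of the competitors
is needed.

\section{The smooth theory}
\noi On a four dimensional manifold $X$, consider
\begin{equation}\label{eq:pb}
\begin{cases}
\dot x=f(x,u):=F_0(x)+u_1F_1(x)+u_2F_2(x),\\
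x(0)=x_0,\quad x(t_f)=x_f,\quad t_f\to\min,
\end{cases}
\end{equation}
with smooth vector fields and measurable controls satisfying
$u_1^2+u_2^2\le1$. For $z=(x,p)\in T^*X$ put $\pi(z)=x$ and
\[ H_i=p\cdot F_i(x),\quad h=(H_1,H_2),\quad H=H_0+|h|, \]
so that $H=\max_{|u|\le1}p\cdot f(x,u)$. An extremal is a trajectory together
with a nonzero solution of $\dot p=-p\,\p_xf(x,u)$ such that
$p\cdot f(x,u)=H$ almost everywhere. Outside $\Sigma=\{h=0\}$ one has
$u=h/|h|$, and extremals are the integral curves of the Hamiltonian field
$\vec H$. An extremal is normal if $H>0$; we then scale $p$ so that $H=1$.

The only fact we need from the smooth case is the Gauss lemma. Let $G(x,p)$ be
smooth and positively homogeneous of degree one in $p$, and let $(x,p)(t,a)$
be a smooth family of integral curves of $\vec G$. Euler's identity
$p\cdot\p_pG=G$ and Hamilton's equations give
\begin{equation}\label{eq:gauss}
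\begin{gathered}
p\cdot\p_tx=G,\\
\p_t(p\cdot\p_ax)=\p_a(p\cdot\p_pG-G)=0.
\end{gathered}
\end{equation}

\begin{definition}[local minimizer]
Fix a Riemannian distance $d$ on $X$. A trajectory
$\bar x:[0,\bar t_f]\to X$ is a $\C^0$-local minimizer if there is
$\epsilon>0$ with the following property. If $y:[0,t_f]\to X$ is admissible,
has the same endpoints, and satisfies
\begin{equation}\label{eq:close}
d\big(y(t),\bar x(\gamma(t))\big)<\epsilon,\quad t\in[0,t_f],
\end{equation}
for some continuous $\gamma:[0,t_f]\to[0,\bar t_f]$ with $\gamma(0)=0$ and
$\gamma(t_f)=\bar t_f$, then $t_f\ge\bar t_f$.
\end{definition}

\noi Taking $\gamma$ linear, this covers all uniformly close trajectories with
close final times.

\section{Setting}
\noi Write $F_{ij}=[F_i,F_j]$ and $H_{ij}=p\cdot F_{ij}$. As in \cite{CO},
assume
\begin{equation}\tag{A1}
\det(F_1,F_2,F_{01},F_{02})\ne0\quad\text{on }X,
\end{equation}
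and fix an extremal $\bar z=(\bar x,\bar p)$ on $[0,\bar t_f]$, issued from
$\bar z_0=(x_0,\bar p_0)$. It meets $\Sigma$ at a single time
$\bar t\in(0,\bar t_f)$, and the switching is nondegenerate in the sense that
$\bar z(\bar t)$ belongs to
\[ \Sigma_-=\Sigma\cap\{H_{12}^2<H_{01}^2+H_{02}^2\}. \]
Near a point of $\Sigma_-$, exactly one extremal passes through each point; it
depends continuously on that point and switches at most once
\cite[Theorem~3.4]{ABball}. Let $z(t,z_0)$ be the extremal issued from $z_0$,
and let $S^s$ be the set of $z_0$ near $\bar z_0$ for which it meets $\Sigma$,
at a time $t_s(z_0)$ near $\bar t$. The next fact gives a meaning to the
derivatives in both theorems below. We include its proof, which is the blow-up
of \cite{ABball,CFOR}. Smooth may be read as $\C^k$ for a fixed large $k$.

\begin{prop}\label{prop}
The set $S^s$ is a smooth hypersurface, and $t_s$ is smooth on it. On each of
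the parts $\{t\le t_s(z_0)\}$ and $\{t\ge t_s(z_0)\}$ of
$[0,\bar t_f]\times S^s$, the flow is the restriction of a smooth map.
\end{prop}

\begin{proof}
Complete $h=\rho(\cos\theta,\sin\theta)$ into coordinates $(h,\eta)$ near
$\bar z(\bar t)$. Extremals satisfy
\begin{align*}
\dot\rho&=A:=H_{01}\cos\theta+H_{02}\sin\theta,\\
\rho\dot\theta&=B:=H_{12}-H_{01}\sin\theta+H_{02}\cos\theta,
\end{align*}
and $\dot\eta=W$, with $A,B,W$ smooth in $(\rho,\theta,\eta)$ across $\rho=0$.
For $\rho=0$, $B$ has two simple zeros $\theta_\pm(\eta)$, at which
\[ A=-\p_\theta B=\pm(H_{01}^2+H_{02}^2-H_{12}^2)^{1/2}. \]
They form two manifolds of equilibria of the field $(\rho A,B,\rho W)$, with
normal eigenvalues $A$ and $-A$, the latter along $\p_\theta$. By the stable
manifold theorem \cite{F}, each lies in a smooth invariant hypersurface
tangent to the eigenvector of $A$. This is a graph
$\theta=\Theta_\pm(\rho,\eta)$, on which $(\dot\rho,\dot\eta)=(A,W)$ is a
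smooth system transverse to $\rho=0$. In $\rho\ge0$, its solutions are the
extremals arriving at ($-$) or leaving ($+$) the points of $\Sigma$; by
uniqueness there are no others. This proves the claims near $\bar z(\bar t)$,
and the smooth flow outside $\Sigma$ carries them along $\bar z$.
\end{proof}

The second standing assumption of \cite{CO} is
\begin{equation}\tag{A2}
T^*_{x_0}X\pitchfork S^s\quad\text{at }\bar z_0.
\end{equation}
The exponential map of \cite{CO} is $\exp(t,p_0)=\pi(z(t,x_0,p_0))$, where
$p_0$ ranges over the three dimensional manifold $T^*_{x_0}X\cap S^s$. Its
differential at $(t,\bar p_0)$ is a $4\times4$ matrix $M(t)$.

\begin{theorem}[{\cite[Theorem~3]{CO}}]\label{th:CO}
In this setting, $\bar x$ is a $\C^0$-local minimizer provided that
\begin{itemize}
\item[(i)] $\bar z$ is normal,
\item[(ii)] $\det M$ has no zero in $(0,\bar t)\cup(\bar t,\bar t_f)$, and
$\det M(\bar t_-)\det M(\bar t_+)\ne0$.
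\end{itemize}
\end{theorem}

\begin{proof}
If $(x,p)$ is an extremal and $\lambda>0$, then $(x,\lambda p)$ is an extremal
with the same switching time. So for $\lambda$ near $1$, $\lambda\bar p_0$
lies in $T^*_{x_0}X\cap S^s$ and $\exp(t,\lambda\bar p_0)=\bar x(t)$. The
nonzero vector $(0,\bar p_0)$ is thus in the kernel of $M(t)$ for all
$t\ne\bar t$. Hence (ii) never holds, and the implication is true.
\end{proof}

Suppose from now on that $\bar z$ is normal. Fixing the scale of $p_0$ leaves
only the surface
\[ \Gamma=T^*_{x_0}X\cap S^s\cap\{H=1\}, \]
so one more parameter is needed to fill an open set of $X$. Choose a regular
defining function of $S^s\cap\{H=1\}$ in $\{H=1\}$, and extend it to a
function $\phi$ homogeneous of degree one in $p$. Then $S^s=\{\phi=0\}$, and
(A2) reads $\p_p\phi(\bar z_0)\ne0$. Every Lagrangian submanifold contained in
$S^s$ is tangent to $\vec\phi$, which spans the symplectic orthogonal of
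$TS^s$. This dictates the missing direction.

\begin{definition}[completed exponential map]
For $\alpha=(\beta,\sigma)\in\Gamma\times\R$ near $(\bar z_0,0)$, let
$(x,p)(t,\alpha)$ be the extremal issued from $e^{\sigma\vec\phi}(\beta)$.
In coordinates $\alpha\in\R^3$ centred at $(\bar z_0,0)$, set
\[ E(t,\alpha)=x(t,\alpha),\qquad N(t)=dE(t,0). \]
\end{definition}

\noi Since $\vec H$ is tangent to $S^s$, $\{H,\phi\}=0$ on $S^s$. The flow of
$\vec\phi$ therefore preserves $S^s\cap\{H=1\}$, so all these extremals switch
and have $H=1$. The first three columns of $N$ span the range of $M$. The last
one is the projection of the Jacobi field issued from $\vec\phi(\bar z_0)$;
another choice of $\phi$ multiplies it by a nonzero constant.

\begin{theorem}\label{th:main}
In the same setting, $\bar x$ is a $\C^0$-local minimizer provided that
\begin{itemize}
\item[(i)] $\bar z$ is normal,
\item[(ii)] $\det N$ has no zero in $(0,\bar t)\cup(\bar t,\bar t_f]$, and
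$\det N(\bar t_-)\det N(\bar t_+)>0$.
\end{itemize}
\end{theorem}

\noi Besides the new column, (ii) differs from its counterpart in
Theorem~\ref{th:CO} in two ways. The two limits must have the same sign, and
Section~\ref{sec:ex} shows that the statement is false otherwise. The final
time is included, as it is in Theorem~1 and Lemma~1 of \cite{CO}; we claim
nothing when $\det N(\bar t_f)=0$.

\section{Proof of Theorem \ref{th:main}}
\noi The map $E$ is singular at $t=0$. The next lemma, proved at the end of
the section, deals with small times.

\begin{lemma}\label{lem}
There is $\delta\in(0,\bar t/2)$ such that, for $0\le\tau\le2\delta$ and
$|\alpha|\le\delta$, no admissible trajectory issued from $x_0$ reaches
$E(\tau,\alpha)$ in time less than $\tau$.
\end{lemma}

\emph{Calibration.} On both closed sides of the hypersurface
$\Delta=\{t=t_s\}$ of the $(t,\alpha)$ space, we claim that
\begin{equation}\label{eq:cal}
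p\cdot dE=dt.
\end{equation}
Apply \eqref{eq:gauss} to $G=\phi$, with time $\sigma$. As $\phi=0$, and
$x=x_0$ for $\sigma=0$, we get $p\cdot\p_\alpha E=0$ at $t=0$. Now apply it to
$G=H$: on each side, $p\cdot dE-dt$ is a one-form in $\alpha$ alone. This form
is thus zero before the switching. The flow is continuous, so the two forms
have the same restriction to $\Delta$. Since $\Delta$ is a graph over
$\alpha$, the second form is zero too.

\emph{Inversion.} The map $E$ is a bi-Lipschitz homeomorphism near each point
$(t,0)$, $0<t\le\bar t_f$. For $t\ne\bar t$ this is the usual inverse function
theorem. By Clarke's theorem \cite{Cl}, a Lipschitz map has a Lipschitz local
inverse at a point if every convex combination of the limits of its Jacobian
there is invertible. At $(\bar t,0)$ these limits are $N(\bar t_\pm)$. They
agree on the tangent hyperplane to $\Delta$, so the determinant is affine on
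the segment joining them. By (ii), it does not vanish there.

By compactness there is $r\in(0,\delta)$ such that $E$ is a bi-Lipschitz
homeomorphism on each ball of radius $2r$ centred at $(t,0)$,
$\delta\le t\le\bar t_f$. There is also $\epsilon>0$, independent of $t$, such
that the image of the concentric ball of radius $r$ contains the
$\epsilon$-ball around $\bar x(t)$.

\emph{Comparison.} Let $y$ be admissible, with the endpoints of $\bar x$, and
satisfy \eqref{eq:close}. Let $t_1$ be the last time at which $\gamma=\delta$.
For $t\in[t_1,t_f]$ we have $y(t)=E(\zeta(t))$ for a unique
$\zeta(t)=(\tau(t),\alpha(t))$ within $r$ of $(\gamma(t),0)$. Locally in $t$,
$\zeta$ is the image of $y$ under a single inverse of $E$, so it is Lipschitz.
Where $y$ and $\zeta$ are differentiable, take difference quotients along a
sequence of times for which $\zeta$ stays on one closed side of $\Delta$. Then
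\eqref{eq:cal} gives
\[ \dot\tau=p(\zeta)\cdot\dot y\le H(y,p(\zeta))=1. \]
Moreover $\zeta(t_f)=(\bar t_f,0)$ by uniqueness, and $\tau(t_1)\le t_1$ by
Lemma~\ref{lem}. Hence
\[ \bar t_f=\tau(t_f)\le\tau(t_1)+(t_f-t_1)\le t_f, \]
which proves Theorem~\ref{th:main}.

\begin{proof}[Proof of Lemma \ref{lem}]
We use a quadratic verification function, a classical device. Work in a
coordinate ball around $x_0$. For $\alpha$ small and on a small fixed interval
$[0,t_0]$, the extremal $(x,p)(\cdot,\alpha)$ satisfies $|h|\ge2c>0$, and both
$x$ and every admissible $y$ issued from $x_0$ stay in the ball. Let $u$ and
$v$ be the controls of $x$ and $y$, and put $\xi=y-x$, $w=v-u$. All constants
below are positive and independent of $\alpha$ and $y$.

At $t=0$, following $\vec\phi$ back to $\Gamma$ gives
$\xi=-\sigma\,\p_p\phi(x,p)+O(\sigma^2)$. Then $p\cdot\xi=O(\sigma^2)$, since
$p\cdot\p_p\phi=\phi=0$, and $\sigma=O(|\xi|)$ by (A2). So
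$p\cdot\xi\le C|\xi|^2$ at $t=0$.

From $u=h/|h|$ and $|v|\le1$ we get
$h\cdot w=|h|(u\cdot v-1)\le-c|w|^2$. Taylor's formula then yields
\begin{align*}
\tfrac{d}{dt}(p\cdot\xi)
 &=p\cdot\big(f(y,v)-f(x,u)-\p_xf(x,u)\xi\big)\\
 &\le-c|w|^2+K|\xi|(|\xi|+|w|),\\
\big|\tfrac{d}{dt}|\xi|^2\big|&\le K|\xi|(|\xi|+|w|).
\end{align*}
Put $K_1=(C+2)K$, $a=K_1+K_1^2/(4c)$, and
\[ \psi=p\cdot\xi-(C+at)|\xi|^2. \]
Decrease $t_0$ so that $at_0\le1$. Then $\psi(0)\le0$ and
\[ \dot\psi\le-c|w|^2+K_1|\xi||w|-\frac{K_1^2}{4c}|\xi|^2\le0, \]
whence $p\cdot\xi\le(C+1)|\xi|^2$ on $[0,t_0]$.

Suppose that $y(t)=x(\tau)$ with $t<\tau\le2\delta\le t_0$. Then
$\xi(t)=(\tau-t)\dot x(t)+O((\tau-t)^2)$. As $p\cdot\dot x=1$, the last
inequality gives $\tau-t\le K_2(\tau-t)^2$. This is impossible once
$2\delta K_2<1$.
\end{proof}

\section{Folding of the field of extremals}\label{sec:ex}
\noi The following example plays no part in the proofs above. It shows that
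Theorem~\ref{th:main} is not vacuous, and that the sign matters. The state is
$(x_1,x_2,x_3,s)$, $\kappa$ is a real parameter, and
\[ \ell=1-x_1-sx_3+\kappa\,(sx_3+x_1x_3^2+x_1^2x_2/2). \]
On $X=\{\ell>0,\ \p_1\ell<0\}$ take
\[ F_0=\ell^{-1}(\p_s+x_3\p_1+x_2\p_3),\quad F_i=\ell^{-1}\p_i\ \ (i=1,2). \]
Assumption (A1) holds because $\p_1\ell\ne0$. Since $F_{12}$ lies in the span
of $F_1,F_2$, all switchings occur in $\Sigma_-$. With $s$ as independent
variable,
\[ x_1'=u_1+x_3,\quad x_2'=u_2,\quad x_3'=x_2,\quad t'=\ell. \]
For $g=sx_1-\kappa x_1^2x_3/2$ one finds $\ell+g'=1+L$, where
\[ L=su_1-\kappa(u_1x_1-s)x_3. \]
So, for fixed endpoints, the time equals $\int L\,ds$ plus a constant. In
terms of $q=p+dg$, extremals with $H=1$ satisfy
\[ q_1'=-\kappa u_1x_3,\quad q_2'=-q_3,\quad q_3'=-q_1-\kappa(u_1x_1-s), \]
and $\ell h=(q_1-s+\kappa x_1x_3,\,q_2)$. The reference extremal is
\[ x_1=-|s|,\quad x_2=x_3=0,\quad q_1=q_2=q_3=0, \]
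for $s\in[-1,s_f]$, with $s_f>0$. Its control jumps from $(1,0)$ to $(-1,0)$
at $s=0$.

\emph{The determinant.} Linearize at fixed $s<0$ and put $Y=\delta x_1$. Then
$\delta x_3=Y'$, $\delta x_2=Y''$, $\delta q_2=-sY'''$, and
$\delta q_2''=\delta q_1+\kappa Y$ is constant. Tangency to $S^s$ means
$\delta q_2(0)=0$, that is, $Y$ is a polynomial of degree at most four. Among
these Jacobi fields, those vertical at $s=-1$ form only a plane, spanned by
$(s+1)^3$ and $(s+1)^4$; so (A2) holds. The symplectic product of $Y=s^2$ with
any other field is $\pm2\,\delta q_2(0)$, so $s^2$ gives the direction of
$\vec\phi$ modulo $\vec H$. Up to a continuous nonvanishing factor, $\det N$
is the determinant of the components $(\delta x_1,\delta x_3,\delta x_2)$ of
these three fields. Before the switching this is their Wronskian,
\[ 2(s+1)^4(s^2-4s+1)>0,\quad -1<s\le0. \]
The switching value of $s$ varies by $\delta q_1(0)=-2Y''''-\kappa Y(0)$.
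Across it $\delta x_1$ jumps by twice this amount, while $\delta x_2$ and
$\delta x_3$ are continuous. The right limit is therefore
\[ \det\begin{pmatrix}1-2\kappa&-95-2\kappa&0\\3&4&0\\6&12&2\end{pmatrix}
   =2(289-2\kappa). \]

\paragraph{Crossing} For $\kappa<289/2$ and $s_f$ small, all hypotheses of
Theorem~\ref{th:main} are satisfied.

\paragraph{Fold} For $\kappa>289/2$ and $s_f$ small, they are all satisfied
except that the two nonzero limits have opposite signs. Fix a smooth function
$Z(s)$, equal to $0$ near $-1$ and to $1$ for $s\ge-1/2$. For small $\nu>0$
take $u_2=\nu Z'''$, so that $x_2=\nu Z''$ and $x_3=\nu Z'$. Take
$u_1=(1-u_2^2)^{1/2}$ until $x_1=s+\nu Z+O(\nu^2)$ equals $-s$, which happens
at $s=-\nu/2+O(\nu^2)$, and $u_1=-1$ afterwards. This trajectory coincides
with the reference for $s\ge0$, and tends to it uniformly as $\nu\to0$. Its
duration minus $\bar t_f$ is the variation of $\int L\,ds$, namely
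\[ \frac{\nu^2}{2}\Big(\int_{-1}^0|s|\,(Z''')^2ds+\frac12-\kappa\Big)
   +O(\nu^3). \]
For large $\kappa$ the reference is thus not a local minimizer. Hence ``$>0$''
cannot be weakened to ``$\ne0$'' in Theorem~\ref{th:main}. Nor can
Theorem~\ref{th:CO} be repaired by asking that $M(t)$, $t>0$, and its limits
at $\bar t$ have rank three, since they do here.

\section{Conclusions}
The theorem of \cite{CO} holds as stated, but vacuously. Once the dilation of
the covector is replaced by the characteristic flow of $S^s$, a determinant of
constant strict sign on $(0,\bar t_f]$, one-sided limits included, ensures the
$\C^0$-local optimality of a normal extremal with one switching in $\Sigma_-$,
under (A1) and (A2). The proof comes down to the inequality $\dot\tau\le1$
along competitors, initialized by Lemma~\ref{lem}. Abnormal extremals, and a
determinant vanishing at the final time, are not covered by the repaired test.

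\end{document}
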